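\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Richer Representations Cannot Hurt:\\
An Exact Tradeoff and a Characterization of Nash Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In RLHF, pooled preferences reach the policy through an embedding, and one expects a finer embedding to give a better policy. We determine when this can be guaranteed for heterogeneous annotators. A new policy is usually tested against a fixed reference, or head-to-head against the policy it replaces. Let $\alpha$ and $\beta$ be the largest losses in margin that refining the embedding can cause on these two tests. Consider all alignment rules that follow the majority between two options and multiply no probability by more than $1/q$. We show that the attainable guarantees are exactly those with $\sqrt\alpha+\sqrt\beta\ge 1-q$, and that RLHF and Nash learning are the two endpoints of this curve. We then classify the rules that never lose head-to-head. Among rules that spend a fixed optimization budget, they are exactly the Nash equilibria over a fixed convex trust region. Both the equilibrium and the trust region are derived, with no assumption of continuity, symmetry or Condorcet consistency. Finally, no useful post-processing of a Bradley-Terry reward has this guarantee, and neither does any rule that agrees with KL-constrained RLHF when the Bradley-Terry model is exactly correct.
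\end{abstract}

\section{Introduction}

Can an aligned model get worse because its reward model sees more? RLHF \citep{ouyang} fits a reward $r=g\circ\phi$ to comparisons pooled from many annotators and tilts a reference policy toward high reward. \citet{dong} pointed out that the embedding $\phi$ defines the alternatives of the underlying social choice problem. They split the excess cross-entropy into an embedding loss and an agreement cost, and argued that an intermediate resolution can be best.

The optimal training loss cannot reveal such a sweet spot. A reward on a coarse embedding is also a reward on each of its refinements, so with an unrestricted head the optimal population loss never increases under refinement. We therefore look at the policy. There are two standard tests: its win rate against the reference, and its win rate against the policy trained on the coarser embedding. We ask which methods are guaranteed to pass them, among \emph{all} rules that turn pooled comparisons into a policy.

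Our first result is the exact tradeoff between the two tests (Theorem~\ref{thm:tradeoff}). Suppose that the policy may multiply the probability of a response by at most $1/q$. Refinement can be limited to a loss of $\alpha$ on the first test and $\beta$ on the second if and only if
\[
\sqrt\alpha+\sqrt\beta\ \ge\ 1-q .
\]
The bound does not depend on the number of responses or annotators. RLHF sits at $\alpha=0$. For $q=0.1$, its policy can lose about $90\%$ of comparisons to the policy obtained from a poorer embedding. Nash learning \citep{munos} sits at $\beta=0$, and pays the same margin against the reference.

Our second result identifies the rules with $\beta=0$ (Theorem~\ref{thm:class}). Take any rule that acts on weak preference signals and makes no larger moves on strong ones. Refinement never makes it lose head-to-head if and only if it plays a Nash equilibrium over a convex set of policies that does not depend on the preferences. The theorem covers every test that mixes the two standard ones with positive weight on the second, and no such rule is safe for two different tests.

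Our third result concerns Bradley-Terry rewards (Section~\ref{sec:bt}). Every responsive rule that reads the data through the Bradley-Terry loss can lose head-to-head under refinement. This covers DPO, best-of-$n$ sampling and joint training of features and reward. Moreover, a rule fails both tests as soon as it returns the KL-constrained RLHF policy on exactly rationalizable preferences, whatever it does on other data.

\section{Related Work}

\paragraph{Alignment with Social Choice}
The Bradley-Terry fit orders responses by Borda score \citep{siththaranjan}, and Nash learning corresponds to maximal lotteries \citep{fishburn,maura}. \citet{liu} study how often cycles defeat scalar rewards. \citet{golz} show that Nash learning under a KL constraint has optimal worst-case welfare distortion. \citet{holliday} analyze DPO and Nash learning axiomatically, as voting rules that depend on a reference. We take from \citet{dong} the view of an embedding as a conditional averaging of preferences. Their lower bounds concern the cross-entropy of a reward, while ours concern the policy and range over all rules.

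\paragraph{Characterizations of Maximal Lotteries}
The closest results to Theorem~\ref{thm:class} are axiomatizations of maximal lotteries. \citet{bbs} use consistency across electorates and across components of similar alternatives (see also \citealp{bb26}), and \citet{bb20} use Arrow's axioms on convex preferences. These theorems select the equilibrium over all lotteries. Ours uses a different principle, that more information should not hurt, and also derives the trust regions that are used in alignment. The conflict between the Borda and Condorcet criteria is classical. Theorem~\ref{thm:tradeoff} gives the exact size of its effect on refinement.

\paragraph{The Value of Information}
An expected-utility maximizer is never harmed by information \citep{blackwell}, and \citet{wakker} showed that departures from expected utility lead to aversion to information. Theorem~\ref{thm:class} is a counterpart for pooled preferences, which need not have a utility at all. In extensive games, a finer abstraction can give a more exploitable strategy \citep{waugh}. Our proofs borrow the two-voter construction of \citet{mcgarvey} and an argument from monotone operator theory in the style of \citet{minty}.

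\section{RLHF Pipeline}\label{sec:setup}
We work with finite sets of prompts $\gX$ and responses $\gY$, and with exact pooled probabilities. Prompts are drawn from $\nu$. At prompt $x$, responses are drawn from a reference policy $\mu_x$ of full support.

\paragraph{Preference Model}
Annotator $i$ prefers $y$ to $y'$ with probability $F(u_i(x,y)-u_i(x,y'))$, where $F$ is the logistic function. Let $\bar p(x,y,y')$ be the weighted average over annotators, and call the skew-symmetric matrix $A_x=2\bar p(x,\cdot,\cdot)-1$ the \emph{margin}. We write $A(\pi,\sigma)=\pi^\top A\sigma$, so that policy $\pi$ beats policy $\sigma$ with probability $(1+A(\pi,\sigma))/2$.

Adding Gumbel noise to $u_i$ turns each annotator into a random ranking. Hence $A_x$ lies in the convex hull $\gD$ of the sign matrices of strict rankings. Conversely, rankings are limits of logistic annotators, so every interior point of $\gD$ is the margin of a finite weighted population. We allow all of $\gD$ and use three of its properties.
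\begin{enumerate}
\item[(D1)] Zero is interior to $\gD$ among skew-symmetric matrices. Indeed, the average of the rankings $y\succ y'\succ o_1\succ\dots\succ o_k$ and $o_k\succ\dots\succ o_1\succ y\succ y'$ is nonzero only on the pair $\{y,y'\}$.
\item[(D2)] $|A(\pi,\sigma)+A(\sigma,\omega)+A(\omega,\pi)|\le1$ for all policies $\pi,\sigma,\omega$. This holds for one ranking and three responses, and extends by averaging.
\item[(D3)] Merging responses into cells keeps the margin in $\gD$. To see this, draw one representative of each cell and rank the representatives.
\end{enumerate}
A margin is \emph{additive} if $A(y,y')=a(y)-a(y')$ for some $a$. This is the form that a single annotator takes in the limit of weak preferences.

\paragraph{Embeddings}
For a surjection $\zeta:\gY\to\gZ$, let $\zeta\mu$ be the image of $\mu$. A distribution $\sigma$ on cells \emph{lifts} to $L_\zeta\sigma(y)=\sigma(\zeta(y))\,\mu(y)/(\zeta\mu)(\zeta(y))$. The merged margin is $A^\zeta(\sigma,\sigma')=A(L_\zeta\sigma,L_\zeta\sigma')$.

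An \emph{embedding} $\phi(x,y)=(c(x),z(x,y))$ records a context $c$ and a cell $z$. We require that prompts with the same context induce the same distribution $\mu_c$ on cells. At context $c$ the learner sees the \emph{instance} $(\mu_c,A_c)$, where
\[
A_c(z,z')=\E\bigl[A_x(y,y')\mid c(x)=c,\ z(x,y)=z,\ z(x,y')=z'\bigr].
\]
When $c(x)=x$, this is the margin of the embedding-induced win probability of \citet{dong}. An embedding $\psi$ \emph{refines} $\phi$ if the context of $\psi$ determines the context of $\phi$, and the value of $\psi$ determines the value of $\phi$.

\paragraph{Alignment Rules}
A \emph{rule} $f$ assigns a distribution $f(\mu,A)$ on cells to every instance, with any number of cells. Its policy $\pi_\phi(\cdot\mid x)$ is the lift of $f(\mu_{c(x)},A_{c(x)})$. Thus $\pi_\phi$ reweights the reference by a function of the embedding, as the RLHF policy $\mu_x e^{g\circ\phi}/Z$ does. No regularity of $f$ is assumed.

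\paragraph{Evaluation}
Average utility is not determined by pooled comparisons \citep{siththaranjan,golz}, so we use observable tests. For $\theta\in[0,1]$ put
\[
A^{(\theta)}(\pi,\sigma)=\theta A(\pi,\sigma)+(1-\theta)\bigl(A(\pi,\mu)-A(\sigma,\mu)\bigr).
\]
This is the difference between the margins of $\pi$ and $\sigma$ against the pool $(1-\theta)\mu+\theta(\pi+\sigma)/2$. The \emph{gain from refinement} is $G_\theta(\psi,\phi)=\E_x\,A_x^{(\theta)}(\pi_\psi,\pi_\phi)$. So $G_0$ is the change in margin against the reference, and $G_1$ is the head-to-head margin.

Let $c'$ be a context of $\psi$, let $c$ be the corresponding context of $\phi$, and let $\zeta$ be the map between their cells. Since lifts compose,
\begin{equation}\label{eq:gain}
G_\theta(\psi,\phi)=\E_{c'}\Bigl[A_{c'}^{(\theta)}\bigl(f(\mu_{c'},A_{c'}),\ L_\zeta f(\mu_c,A_c)\bigr)\Bigr].
\end{equation}

\begin{defn}\label{def:regress}
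Let $\alpha(f)=\sup(-G_0)$ and $\beta(f)=\sup(-G_1)$. The suprema range over all prompt distributions, references, margins, and embeddings $\psi$ refining $\phi$. The rule is \emph{$\theta$-monotone} if $G_\theta(\psi,\phi)\ge0$ in all these cases.
\end{defn}

\section{The Exact Tradeoff}\label{sec:tradeoff}
We begin with the quantitative question:
\begin{center}
\textit{How much can a richer representation cost, under the best possible rule?}
\end{center}
A small example shows that the answer is not zero.

\begin{example}\label{ex:bits}
Take one prompt and the uniform reference on $\{11,10,01,00\}$. All annotators rank $11\succ10\succ00$. Two fifths of them put $01$ first, and the others put it last. The margins of $11,10,01,00$ against $\mu$ are $0.55,\ 0.05,\ -0.15,\ -0.45$.

Suppose that the policy keeps half of the reference mass. An embedding that shows only the first bit leads to $\pi$, uniform on $\{11,10\}$. The second bit leads to $\sigma$, uniform on $\{11,01\}$. We have
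\[
A(\pi,\mu)=0.3,\qquad A(\sigma,\mu)=0.2,\qquad A(\sigma,\pi)=0.15 .
\]
Given both bits, RLHF returns $\pi$, which loses to the one-bit policy $\sigma$. Along the chain consisting of no bits, the second bit, and both bits, the middle policy therefore beats the other two. Given both bits, Nash learning can return $\sigma$, which does worse against the reference than the one-bit policy $\pi$.
\end{example}

We measure the strength of optimization by a cap on the likelihood ratio, as for quantilizers \citep{taylor}.

\begin{defn}
For $0\le q<1$ let $K_q(\mu)$ be the set of policies $\pi$ with $q\pi\le\mu$. A \emph{$q$-rule} is a rule with outputs in $K_q(\mu)$ that, on two cells with $A\ne0$, gives the preferred cell as much mass as $K_q(\mu)$ allows.
\end{defn}

The condition on two cells excludes rules that ignore the data. The proofs for this section are in Appendix~\ref{app:tradeoff}.

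\begin{thm}\label{thm:tradeoff}
Let $0\le q<1$ and $\alpha,\beta\ge0$. There is a $q$-rule $f$ with $\alpha(f)\le\alpha$ and $\beta(f)\le\beta$ if and only if
\[
\sqrt\alpha+\sqrt\beta\ \ge\ 1-q .
\]
The lower bound already holds with one prompt, at most four responses, two annotator types, and embeddings of one and two bits.
\end{thm}

The quantity that governs the tradeoff is the cycle sum of two policies and the reference,
\[
A(\pi-\mu,\sigma-\mu)=A(\pi,\sigma)+A(\sigma,\mu)+A(\mu,\pi).
\]
It is exactly the discrepancy between the two tests. It vanishes for additive margins, and the rationality of individual annotators limits it in general.

\begin{lem}\label{lem:cycle}
For all $A\in\gD$ and $\pi,\sigma\in K_q(\mu)$, we have $|A(\pi-\mu,\sigma-\mu)|\le(1-q)^2$.
\end{lem}

Under the cap, RLHF keeps the top $q$ fraction of the reference by reward. Since the reward orders cells by Borda score, this means maximizing $A(\cdot,\mu)$ over $K_q(\mu)$. Nash learning returns a $\pi\in K_q(\mu)$ with $A(\pi,\sigma)\ge0$ for all $\sigma\in K_q(\mu)$.

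\begin{cor}\label{cor:ends}
RLHF has $(\alpha,\beta)=(0,(1-q)^2)$ and Nash learning has $(\alpha,\beta)=((1-q)^2,0)$. The least possible value of $\max\{\alpha(f),\beta(f)\}$ over $q$-rules is $(1-q)^2/4$.
\end{cor}

Each of the two methods is thus optimal at its own end of the curve. In the middle, the optimal rule loses half of what a fair coin flip between the two methods would guarantee.

\begin{rem}[Scope of the lower bound]
The proof places no condition on the two-bit policy other than the cap. It therefore applies even if that policy is chosen with full knowledge of every annotator. The extremal annotators are noiseless. Multiplying their margin by $1-\varepsilon$ gives a population of logistic annotators and multiplies the losses by the same factor.
\end{rem}

\section{Rules That Refinement Never Hurts}\label{sec:class}
Theorem~\ref{thm:tradeoff} fixes the form of the constraint on the policy. We now remove that restriction and ask which rules are monotone at all. One family is easy to find.

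\begin{defn}
A \emph{trust region} assigns to each reference $\mu$ a compact convex set of policies $K(\mu)$, with $\mu$ in its interior relative to the simplex, such that $L_\zeta K(\zeta\mu)\subseteq K(\mu)$ for every surjection $\zeta$. A \emph{$\theta$-equilibrium} in $K(\mu)$ is a policy $\pi\in K(\mu)$ with $A^{(\theta)}(\pi,\sigma)\ge0$ for all $\sigma\in K(\mu)$.
\end{defn}

KL balls, other $f$-divergence balls and the sets $K_q$ are trust regions, because lifting preserves the distribution of the likelihood ratio. Equilibria exist by the minimax theorem. By \eqref{eq:gain}, every rule that returns a $\theta$-equilibrium in a trust region is $\theta$-monotone.

For the converse we must exclude rules such as $f(\mu,A)=\mu$. We do so by looking at how a rule treats weak signals.

\begin{defn}
A rule is \emph{decisive} if, for every $\mu$, we have $f(\mu,0)=\mu$ and there is $\kappa>0$ such that $A(f(\mu,A),\mu)\ge\kappa\|A\|$ for all sufficiently small additive $A$. Its \emph{reach} $K_f(\mu)$ is the convex hull of all limits of $f(\mu,A_n)$ along sequences $A_n\to0$. The rule is \emph{budgeted} if $f(\mu,A)\in K_f(\mu)$ for all $A$.
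\end{defn}

RLHF, IPO \citep{azar} and Nash learning are decisive and budgeted when they are run to a fixed KL radius. So is best-of-$n$ sampling. Any rule that is unaffected by adding annotators who answer at random is budgeted, since it satisfies $f(\mu,tA)=f(\mu,A)$ for $0<t\le1$.

\begin{thm}\label{thm:class}
Let $0<\theta\le1$ and let $f$ be decisive. If $f$ is $\theta$-monotone, then $K_f$ is a trust region and
\[
A^{(\theta)}\bigl(f(\mu,A),\sigma\bigr)\ge0\qquad\text{for every instance $(\mu,A)$ and every }\sigma\in K_f(\mu).
\]
Consequently, a decisive and budgeted rule is $\theta$-monotone if and only if there is a trust region in which it always returns a $\theta$-equilibrium.
\end{thm}

Monotonicity compares a rule only with its own outputs on coarsenings of the same data, and only on average over contexts. The theorem upgrades this to a comparison with every policy in the reach, in every context. The proof (Appendix~\ref{app:class}) has three steps. Monotonicity first attaches a supporting point $w$ to each weak-signal output $p$. Testing against cyclic margins then shows that the map $p\mapsto w$ preserves the direction of every line, so it is a dilation followed by a translation. Decisiveness finally forces this map to be the identity, which is the equilibrium inequality.

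Cycles are essential here. At $\theta=0$ they do not enter the test. One can then move each output in any direction that preserves its margin against the reference, so no such description holds.

\begin{cor}\label{cor:two}
For each $\theta\in[0,1]$ there is a decisive $\theta$-monotone rule. No decisive rule is $\theta$-monotone for two different values of $\theta$.
\end{cor}

As in Arrow's theorem, the conflict needs three alternatives. On two cells all the tests coincide.

\begin{rem}[Personalization]
A context can also record the group to which an annotator belongs. Then $1$-monotonicity requires that group-specific policies never lose, on average over groups, to the policy trained on everyone. The equilibrium inequality in Theorem~\ref{thm:class} is derived from refinements of the context alone, so it also follows from this requirement.
\end{rem}

\section{Bradley-Terry Rewards}\label{sec:bt}
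A rule with a fixed KL penalty makes vanishing moves on vanishing signals, so it is not decisive. For reward-based methods we can drop that hypothesis. Writing $\Delta r=r(y)-r(y')$, the Bradley-Terry loss on an instance is
\[
\gL(r)=\E_{\mu\otimes\mu}\log\bigl(2\cosh(\Delta r/2)\bigr)-\E_{y\sim\mu}\bigl[r(y)A(y,\mu)\bigr].
\]
It depends on $A$ only through the Borda scores $A(\cdot,\mu)$. The same is true of every procedure that reads the data through $\gL$. This includes regularized fits, DPO \citep{rafailov}, joint training of further features with the head, and any way of turning the resulting reward into a policy.

Call a rule \emph{responsive} at $\mu$ if $A(f(\mu,A),\mu)>0$ for all sufficiently small nonzero additive $A$. Both theorems below are proved in Appendix~\ref{app:bt}.

\begin{thm}\label{thm:borda}
Let $\mu$ have at least three cells. If $f$ is responsive at $\mu$ and $f(\mu,A)$ depends on $A$ only through $A(\cdot,\mu)$, then $f$ is not $\theta$-monotone for any $\theta\in(0,1]$.
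\end{thm}

One might try a hybrid that uses RLHF when a scalar reward fits and another method when it does not. This fails for every test. Let $T_r(y,y')=\tanh((r(y)-r(y'))/2)$ be the margin that is exactly rationalized by $r$.

\begin{thm}\label{thm:hybrid}
Let $\mu$ have at least three cells and let $0<\tau<\log(1/\min_y\mu(y))$. Suppose that, for every $r$, the policy $f(\mu,T_r)$ maximizes $\E_\pi r$ subject to $\KL(\pi\|\mu)\le\tau$. Then $f$ is not $\theta$-monotone for any $\theta\in[0,1]$.
\end{thm}

Optimizing the true reward whenever one exists is therefore incompatible with always benefiting from a richer representation.

\section{Conclusion}
A richer representation never raises the optimal training loss, but it can make the policy worse. Under a cap on the likelihood ratio, the unavoidable harm follows the curve $\sqrt\alpha+\sqrt\beta=1-q$. Among decisive and budgeted rules, the head-to-head guarantee belongs exactly to Nash learning in a trust region.

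Some questions remain open. We do not know the exact curve for a KL budget, and we have not classified the monotone rules that are not decisive. Theorem~\ref{thm:tradeoff} needs only one prompt, but the other theorems use embeddings that merge prompts. We do not know whether merging responses alone forces the same classification.

\paragraph{Broader Impact}
These are worst-case statements about exact pooled preferences. They show that the choice of evaluation protocol determines which alignment methods can be scaled without regressions. They do not say how often such regressions occur in practice.

\appendix

\section{Proofs for Section~\ref{sec:tradeoff}}\label{app:tradeoff}
Throughout this appendix, $\Lambda=(1-q)^2$ and $K=K_q(\mu)$.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
For $q=0$ this is (D2). Let $0<q\le\frac12$. Draw $y\sim\mu$. Given $y$, draw independent bits $S,T$ with means $q\pi(y)/\mu(y)$ and $q\sigma(y)/\mu(y)$. Both bits have mean $q$, so we may put
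\[
j=\Prob(S=1,T=0)=\Prob(S=0,T=1),\qquad k=\Prob(S=T=1)=q-j .
\]
Let $e_{st}$ be the law of $y$ given $(S,T)=(s,t)$, chosen arbitrarily if that event is null, and let $d_{st}=e_{st}-e_{00}$. Since $q(\pi-\mu)=\E[(S-q)\delta_y]$ and $\E[S-q]=0$, and likewise for $\sigma$ and $T$,
\begin{align*}
q(\pi-\mu)&=(1-q)(kd_{11}+jd_{10})-qj\,d_{01},\\
q(\sigma-\mu)&=(1-q)(kd_{11}+jd_{01})-qj\,d_{10}.
\end{align*}
By skew-symmetry,
\[
q^2A(\pi-\mu,\sigma-\mu)=(1-q)kj\bigl[A(d_{11},d_{01})+A(d_{10},d_{11})\bigr]+(1-2q)j^2A(d_{10},d_{01}).
\]
Each term $A(d_{st},d_{s't'})$ is the cycle sum of $e_{st},e_{s't'},e_{00}$, so it lies in $[-1,1]$ by (D2). The right side is therefore at most
\[
2(1-q)(q-j)j+(1-2q)j^2=2q(1-q)j-j^2\le q^2(1-q)^2
\]
in absolute value.

For $q>\frac12$, the policies $\pi'=(\mu-q\pi)/(1-q)$ and $\sigma'=(\mu-q\sigma)/(1-q)$ lie in $K_{1-q}(\mu)$. Also $\pi-\mu=-\frac{1-q}{q}(\pi'-\mu)$, and likewise for $\sigma$. The previous case gives the bound $\frac{(1-q)^2}{q^2}\cdot q^2$.
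\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\textbf{Achievability.} Assume $\sqrt\alpha+\sqrt\beta\ge1-q$ and fix an instance. Let $\pi_0$ maximize $A(\cdot,\mu)$ over $K$, and put $R(\pi)=A(\pi_0,\mu)-A(\pi,\mu)$. We claim that some $\pi\in K$ satisfies
\begin{equation}\label{eq:target}
R(\pi)\le\alpha\qquad\text{and}\qquad A(\sigma,\pi)\le\beta\quad\text{for all }\sigma\in K .
\end{equation}
The affine functions
\[
J_{\lambda,\sigma}(\pi)=\lambda\bigl(R(\pi)-\alpha\bigr)+(1-\lambda)\bigl(A(\sigma,\pi)-\beta\bigr),\qquad\lambda\in[0,1],\ \sigma\in K,
\]
form a compact convex set. By the minimax theorem, it suffices to show that each of them is nonpositive somewhere on $K$. Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:pizero}
A(\sigma,\pi_0)=A(\sigma-\mu,\pi_0-\mu)-R(\sigma)\le\Lambda-R(\sigma).
\end{equation}
At $\pi=(1-\lambda)\sigma+\lambda\pi_0$ we have $R(\pi)=(1-\lambda)R(\sigma)$ and $A(\sigma,\pi)=\lambda A(\sigma,\pi_0)$. Using $\Lambda\le(\sqrt\alpha+\sqrt\beta)^2$, we obtain
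\[
J_{\lambda,\sigma}(\pi)\le\lambda(1-\lambda)\Lambda-\lambda\alpha-(1-\lambda)\beta\le-\bigl(\lambda\sqrt\alpha-(1-\lambda)\sqrt\beta\bigr)^2\le0 .
\]
This proves the claim.

Let $f$ return a solution of \eqref{eq:target}. On two cells let it return $\pi_0$, which satisfies \eqref{eq:target} with $\alpha=\beta=0$. Then $f$ is a $q$-rule. The lifted policy in \eqref{eq:gain} lies in $K_q(\mu_{c'})$, so $G_0\ge-\alpha$ and $G_1\ge-\beta$.

\medskip\noindent\textbf{Lower bound for $q>0$.} Take one prompt and the responses $\{11,10,01,00\}$. Under $\mu$ the two bits are independent, and each equals $1$ with probability $q$. All annotators rank $11\succ10\succ00$. A fraction $(1+\gamma)/2$ put $01$ first and the others put it last, where $-q<\gamma<1-2q$. Thus $A(01,y)=\gamma$ for all $y\ne01$.

Let $\pi=q\delta_{11}+(1-q)\delta_{10}$ and $\sigma=q\delta_{11}+(1-q)\delta_{01}$. These are the laws of the response given that the first, respectively the second, bit is $1$. Direct computation gives
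\[
s:=A(\sigma,\pi)=(1-q)(q+\gamma),\qquad g:=A(\pi,\mu)-A(\sigma,\mu)=(1-q)(1-2q-\gamma).
\]
As $\gamma$ varies, $(s,g)$ ranges over all positive pairs with $s+g=\Lambda$.

Consider the linear function $h(\rho)=sA(\rho,\mu)+gA(\rho,\sigma)$. We have
\[
h(\pi)=sA(\pi,\mu)-gs=sA(\sigma,\mu)=h(\sigma),
\]
so $h(10)=h(01)$. The rows of $A$ indexed by $11,10,00$ decrease entrywise and are distinct, so $h(11)>h(10)>h(00)$. Every $\rho\in K$ has $\rho(11)\le q$. Hence
\begin{equation}\label{eq:hmax}
h(\rho)\le qh(11)+(1-q)h(10)=h(\sigma)\qquad\text{for all }\rho\in K,
\end{equation}
with strict inequality at $\rho=\mu$. Since $h(\sigma)-h(\mu)=\Lambda A(\sigma,\mu)$, we get $A(\sigma,\mu)>0$, and then $A(\pi,\mu)>0$.

For each one-bit embedding, the preferred cell is therefore the one where the bit is $1$. That cell has mass $q$, so every $q$-rule $f$ returns $\pi$ on the first bit and $\sigma$ on the second. Let $\rho$ be its policy on both bits. Then $\alpha(f)\ge A(\pi,\mu)-A(\rho,\mu)$ and $\beta(f)\ge-A(\rho,\sigma)$. By \eqref{eq:hmax},
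\[
s\,\alpha(f)+g\,\beta(f)\ge sA(\pi,\mu)-h(\rho)\ge sA(\pi,\mu)-sA(\sigma,\mu)=sg .
\]
So $\alpha(f)/g+\beta(f)/s\ge1$ whenever $s,g>0$ and $s+g=\Lambda$. The infimum of the left side is $(\sqrt{\alpha(f)}+\sqrt{\beta(f)})^2/\Lambda$, which proves the bound.

\medskip\noindent\textbf{Lower bound for $q=0$.} Delete the response $11$. Take $\mu(10)=\mu(01)=\varepsilon$ and $0<\gamma<1-2\varepsilon$, and put $\pi=\delta_{10}$ and $\sigma=\delta_{01}$. Now $s=\gamma$, $g=1-2\varepsilon-\gamma$ and $h(10)=h(01)>h(00)$. The same argument gives $(\sqrt{\alpha(f)}+\sqrt{\beta(f)})^2\ge1-2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
Both methods are $q$-rules. RLHF returns $\pi_0$. It has $R(\pi_0)=0$, and $A(\sigma,\pi_0)\le\Lambda$ for all $\sigma\in K$ by \eqref{eq:pizero}. A Nash policy $\pi$ is unbeaten in $K$, and \eqref{eq:pizero} gives $R(\pi)\le\Lambda-A(\pi,\pi_0)\le\Lambda$. So the stated values are upper bounds by \eqref{eq:gain}. Theorem~\ref{thm:tradeoff} makes them exact and gives the last claim.
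\end{proof}

\section{Proofs for Section~\ref{sec:class}}\label{app:class}

\paragraph{Coordinates}
Fix a reference $\mu$ on $m$ cells. Identify a policy $\pi$ with the vector $\pi-\mu$ in the Euclidean space $E$ of vectors that sum to zero, so that $\dim E=m-1$. A skew-symmetric matrix $B$ corresponds linearly and bijectively to a pair $(b,C)$. Here $b\in E$ and the skew-symmetric operator $C$ on $E$ are defined by $\ip{v}{b}=B(v,\mu)$ and $\ip{v}{Cv'}=B(v,v')$. The matrix is additive exactly when $C=0$.

In these coordinates, the test compares the policies $v$ and $p$ by the quantity
\[
\ip{v-p}{b}+\theta\ip{v}{Cp}=\ip{v-p}{\,b+\theta Cp}.
\]
Write $v(B)=f(\mu,B)-\mu$ and
\[
H_p(B)=\ip{v(B)-p}{\,b+\theta Cp}.
\]
For policies $p$, this is uniformly bounded on $\gD$ and continuous in $p$.

Consider prompts $j$ with weights $\nu_j$, common reference $\mu$ and margins $B_j$. Let $\psi$ retain everything, and let $\phi$ forget the prompt and apply a surjection $\zeta$ to the response. Then $\theta$-monotonicity says that
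\begin{equation}\label{eq:mono}
\sum_j\nu_jH_p(B_j)\ge0\qquad\text{for}\qquad p=L_\zeta f\Bigl(\zeta\mu,\sum_j\nu_jB_j^\zeta\Bigr)-\mu .
\end{equation}
Take $\zeta$ to be the identity and the $B_j$ to be additive. Then \eqref{eq:mono} says that the function $V(b)=\ip{v(b,0)}{b}$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sufficiency was noted before the theorem, and the second assertion then follows from the first. So let $f$ be decisive and $\theta$-monotone. The set $K_f(\mu)$ is compact, because the set of limits that defines it is closed. Assume first that $m\ge3$.

Call $p\in E$ a \emph{weak output} if $p=\lim_n L_\zeta f(\zeta\mu,A_n)-\mu$ for some surjection $\zeta$ and some sequence $A_n\to0$. Call $(p,w)\in E\times E$ a \emph{supported pair} if
\begin{equation}\label{eq:supp}
\ip{v(B)-w}{\,b+\theta Cp}\ge0\qquad\text{for all }B=(b,C)\in\gD .
\end{equation}

\medskip\noindent\textbf{Step 1: every weak output belongs to a supported pair.}
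Let $p_n\to p$ be the sequence that defines $p$. Define the convex envelope of $H_p$ on $\gD$ by
\[
\underline H_p(B)=\inf\Bigl\{\sum_j\nu_jH_p(B_j):\ \sum_j\nu_jB_j=B\Bigr\},
\]
where the infimum is over finite convex combinations in $\gD$. This is a finite convex function.

Take any combination with $\sum_j\nu_jB_j=0$. Put $\tilde A_n(y,y')=A_n(\zeta(y),\zeta(y'))$ and $\varepsilon_n=\|A_n\|^{1/2}+1/n$. Multiply the weights by $1-\varepsilon_n$, and add a prompt of weight $\varepsilon_n$ with margin $\tilde A_n/\varepsilon_n$. By (D1), this margin lies in $\gD$ for large $n$. The merged margin is now $A_n$, so \eqref{eq:mono} applies with $p_n$. Letting $n\to\infty$ gives $\sum_j\nu_jH_p(B_j)\ge0$. Since $H_p(0)=0$, it follows that $\underline H_p(0)=0$.

A finite convex function has a subgradient at every interior point of its domain, and its directional derivatives there are attained by subgradients \citep[Theorem~23.4]{rockafellar}. Let $\ell$ be any subgradient of $\underline H_p$ at $0$. Then $\ell\le H_p$ on $\gD$.

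On the subspace $\{(b,C):b+\theta Cp=0\}$, the function $H_p$ vanishes near $0$. Hence $\ell$ vanishes on this subspace. It can therefore be written as
\begin{equation}\label{eq:ell}
\ell(b,C)=\ip{w-p}{\,b+\theta Cp}
\end{equation}
for some $w\in E$. The inequality $\ell\le H_p$ is \eqref{eq:supp}.

\medskip\noindent\textbf{Step 2: one pair for each direction.}
For a unit vector $a\in E$, choose $t_n\downarrow0$ such that $p_n=v(t_na,0)$ converges to some $p_a$. This is a weak output, and decisiveness gives $\ip{p_a}{a}\ge\kappa'$ for a constant $\kappa'>0$ that does not depend on $a$. We claim that there is a supported pair $(p_a,w_a)$ with
\begin{equation}\label{eq:touch}
\ip{w_a}{a}=\ip{p_a}{a}.
\end{equation}

Take a convex combination with $\sum_j\nu_jB_j=(ta,0)$, where $t>0$. For large $n$, multiply its weights by $t_n/t$ and give the remaining weight to a prompt with margin $0$. The merged margin is $(t_na,0)$, so \eqref{eq:mono} gives $\sum_j\nu_jH_{p_n}(B_j)\ge0$. In the limit, $\underline H_{p_a}(ta,0)\ge0$ for all small $t>0$.

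The derivative of $\underline H_{p_a}$ at $0$ in the direction $(a,0)$ is thus nonnegative, so in Step 1 we may choose $\ell$ with $\ell(a,0)\ge0$. By \eqref{eq:ell}, this gives $\ip{w_a-p_a}{a}\ge0$. The reverse inequality follows from \eqref{eq:supp} with $B=(t_na,0)$ and $n\to\infty$.

\medskip\noindent\textbf{Step 3: supported pairs have parallel differences.}
Let $(p,w)$ and $(p',w')$ be supported. Take a small skew-symmetric $C$ and put $b=-\theta C(p+p')/2$. Then $(b,C)\in\gD$ by (D1), and
\[
b+\theta Cp=\tfrac\theta2C(p-p')=-(b+\theta Cp').
\]
Adding the two inequalities \eqref{eq:supp} cancels $v(B)$ and leaves $\ip{w'-w}{C(p-p')}\ge0$. The same holds for $-C$. So this inner product vanishes for every skew-symmetric $C$, which means that $w-w'$ and $p-p'$ are linearly dependent.

\medskip\noindent\textbf{Step 4: every supported pair has $w=p$.}
The points $p_a$ do not lie on one line. Otherwise, since $\dim E\ge2$, a unit vector $a$ orthogonal to that line would satisfy $0<\ip{p_a}{a}=\ip{p_{-a}}{a}<0$.

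Choose supported pairs $(p_i,w_i)$, $i=1,2,3$, with $p_1,p_2,p_3$ not collinear. By Step 3, $w_i-w_j=s_{ij}(p_i-p_j)$ for some scalars $s_{ij}$. Summing around the triangle shows that the three scalars have a common value $s$. So $w_i=sp_i+u$ for a fixed $u\in E$.

Let $(p,w)$ be any supported pair and put $e=w-sp-u$. Since $w-w_i=e+s(p-p_i)$, Step 3 shows that $e$ and $p-p_i$ are dependent for each $i$. If $e\ne0$, then all three $p_i$ lie on the line $p+\R e$, which is false. Hence $w=sp+u$ for every supported pair.

Now \eqref{eq:touch} reads
\[
(s-1)\ip{p_a}{a}+\ip{u}{a}=0\qquad\text{for every unit vector }a .
\]
Add the identities for $a$ and $-a$. Both $\ip{p_a}{a}$ and $\ip{p_{-a}}{-a}$ are positive, so $s=1$. It follows that $u=0$.

\medskip\noindent\textbf{Step 5: conclusion.}
By Steps 1 and 4, $H_p(B)\ge0$ for every $B\in\gD$ and every weak output $p$. The function $H_p(B)$ is affine in $p$, because $\ip{p}{Cp}=0$. So the inequality holds for all $p\in L_\zeta K_f(\zeta\mu)-\mu$. When $\zeta$ is the identity, this is the inequality in the theorem.

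For general $\zeta$, take $B=(t_na,0)$ and let $n\to\infty$. We get $\ip{p}{a}\le\ip{p_a}{a}$ for every unit vector $a$. Each $p_a$ lies in the compact convex set $K_f(\mu)-\mu$, so $p$ lies in it too, by separation. Thus $L_\zeta K_f(\zeta\mu)\subseteq K_f(\mu)$. Finally, $\mu$ is interior to $K_f(\mu)$, because $\ip{p_a}{a}\ge\kappa'$ for all $a$.

\medskip\noindent\textbf{Fewer than three cells.}
The case $m=1$ is trivial. For $m=2$ we have $E=\R$ and $C=0$. The function $V(b)=b\,v(b)$ is convex and vanishes at $0$, so $v$ is nondecreasing on $b\ne0$. Decisiveness gives $v(0-)<0=v(0)<v(0+)$. Hence $K_f(\mu)-\mu=[v(0-),v(0+)]$, and $b\,(v(b)-p)\ge0$ for every $p$ in this interval.

A surjection $\zeta$ now either has one cell, which lifts to $\mu$, or relabels the two cells. In the second case, let $v'$ be the lifted output of the relabeled instance. Monotonicity with one prompt gives $b\,(v(b)-v'(b))\ge0$. So $[v'(0-),v'(0+)]\subseteq[v(0-),v(0+)]$, as required.
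\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For existence, return a $\theta$-equilibrium in any trust region, and return $\mu$ when $A=0$. On an additive margin this maximizes $\ip{v}{b}$ over a neighborhood of $0$, so the rule is decisive.

Now let $f$ be decisive, $\theta$-monotone and $\theta'$-monotone, with $0\le\theta'<\theta$. Take $m\ge3$, a small $C\ne0$, and a vector $p_0$ with $b:=-Cp_0\ne0$. Put $B=(b,C)$.

If $p_0$ is small enough, then $p=p_0/\theta$ is interior to $K_f(\mu)-\mu$. It satisfies $b+\theta Cp=0$. By Theorem~\ref{thm:class}, the affine function
\[
p'\mapsto H_{p'}(B)=\ip{v(B)-p'}{\,b+\theta Cv(B)}
\]
is nonnegative on $K_f(\mu)-\mu$. It vanishes at the interior point $p$, so it vanishes identically. Therefore
\begin{equation}\label{eq:null}
b+\theta Cv(B)=0 .
\end{equation}

If $\theta'>0$, then \eqref{eq:null} also holds with $\theta'$ in place of $\theta$, for $p_0$ small enough. The two equations force $b=0$, a contradiction.

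If $\theta'=0$, then \eqref{eq:null} gives $\ip{v(b,C)}{b}=0$. The same argument with $-C$ and $-p_0$ gives $\ip{v(b,-C)}{b}=0$. Take two equally likely prompts with margins $(b,C)$ and $(b,-C)$. Merging them gives $(b,0)$, so $G_0=-V(b)$. This is negative by decisiveness, again a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:bt}}\label{app:bt}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Use the coordinates of Appendix~\ref{app:class}, and suppose that $f$ is $\theta$-monotone with $\theta>0$. By hypothesis, $v(b,C)=v(b)$ does not depend on $C$. Choose $\delta>0$ so that $(b,C)\in\gD$ whenever $|b|\le\delta$ and $\|C\|_{\mathrm{op}}\le\delta$, and so that $V(b)>0$ for $0<|b|\le\delta$. The function $V$ is convex and bounded on this ball, so it is Lipschitz on $\{|b|\le\delta/2\}$.

Take three equally likely prompts with margins $(a+h,C)$, $(a-h,0)$ and $(a,-C)$. They merge to $(a,0)$, and \eqref{eq:mono} becomes
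\[
V(a+h)+V(a-h)-2V(a)+\theta\ip{v(a+h)}{Cv(a)}\ge0 .
\]
Choose $C$ to be $\pm\delta$ times the quarter turn in a plane containing $v(a)$ and $v(a+h)$, and zero on its orthogonal complement. This gives
\begin{equation}\label{eq:angle}
\theta\delta\,|v(a)|\,|v(a+h)|\,\sin\angle\bigl(v(a),v(a+h)\bigr)\le V(a+h)+V(a-h)-2V(a),
\end{equation}
where $\angle\in[0,\pi/2]$ is the angle between the lines spanned by the two vectors.

Let $[a_0,a_1]$ be a segment in $\{0<|b|\le\delta/4\}$. On this segment, $|v(b)|\ge V(b)/|b|$ is bounded below by a positive constant. Put $h=(a_1-a_0)/N$, and sum \eqref{eq:angle} over $a=a_0+jh$ for $0\le j<N$. The right sides telescope to
\[
\bigl[V(a_1)-V(a_1-h)\bigr]-\bigl[V(a_0)-V(a_0-h)\bigr]=O(1/N).
\]
The angle is a metric on lines and is at most $\pi/2$ times its sine. Hence $\angle(v(a_0),v(a_1))=O(1/N)$ for all large $N$, and the two lines coincide.

Since $\dim E\ge2$, any two points of the punctured ball are joined by at most two such segments. So all the vectors $v(b)$ with $0<|b|\le\delta/4$ lie on one line through $0$. A small nonzero $b$ orthogonal to that line has $V(b)=0$, contradicting responsiveness.
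\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Number the cells so that cell $1$ has the least mass. Let $K=\{\pi:\KL(\pi\|\mu)\le\tau\}$.

Suppose that a vector $a$ has its unique maximum at cell $1$. As $t$ runs from $0$ to $\infty$, the divergence from $\mu$ of the policy proportional to $\mu e^{ta}$ increases strictly from $0$ to $\log(1/\mu(1))>\tau$. Let $\pi[a]$ be the policy of this form whose divergence is $\tau$. By the Gibbs variational principle, $\pi[a]$ is the unique maximizer of $\E_\pi a$ over $K$. It has full support, is continuous in $a$, and is unchanged by increasing affine transformations of $a$.

Suppose that $f$ is $\theta$-monotone. For a small $\eta>0$, let
\[
r=\frac2\eta\,(1,\eta,0,\dots,0),\qquad A=T_r .
\]
Let $\pi^\ast$ be a $\theta$-equilibrium of $A$ in $K$, and define $a(y)=A^{(\theta)}(\delta_y,\pi^\ast)$. Up to an additive constant, $a(y)=A(y,\omega)$, where $\omega=\theta\pi^\ast+(1-\theta)\mu$. So $a(y)$ is a strictly increasing function of $r(y)$, and its unique maximum is at cell $1$. The equilibrium condition says that $\E_\pi a\le0=\E_{\pi^\ast}a$ on $K$. Hence $\pi^\ast=\pi[a]$.

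Take a prompt of weight $\varepsilon$ with margin $A$, and a prompt of weight $1-\varepsilon$ with margin
\[
B=\frac{T_{2\varepsilon a}-\varepsilon A}{1-\varepsilon}.
\]
By (D1), $B\in\gD$ for small $\varepsilon$. The merged margin is $T_{2\varepsilon a}$, on which $f$ returns $\pi[a]=\pi^\ast$. Since
\[
T_{2\varepsilon a}(y,y')=\varepsilon\bigl(a(y)-a(y')\bigr)+O(\varepsilon^3)\qquad\text{and}\qquad\E_{\pi^\ast}a=0,
\]
we have $B^{(\theta)}(\delta_y,\pi^\ast)=O(\varepsilon^3)$ for every $y$. Whatever $f$ returns on $B$, the gain from separating the two prompts is therefore
\[
G_\theta=\varepsilon\,\E_{\pi[r]}a+O(\varepsilon^3).
\]
Monotonicity and $\varepsilon\to0$ give $\E_{\pi[r]}a\ge0$. By uniqueness of the maximizer, $\pi[r]=\pi[a]=\pi^\ast$.

Comparing the exponents in $\pi[r]$ and $\pi[a]$ shows that $a$ is an affine function of $r$. Thus
\[
a(2)-a(3)=\eta\bigl(a(1)-a(3)\bigr)\le2\eta .
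\]
On the other hand, $A(2,y)\ge A(3,y)$ for every $y$, so
\[
a(2)-a(3)\ge\omega(3)A(2,3)\ge\min\{\mu(3),\pi[r](3)\}\,\tanh1 .
\]
As $\eta\to0$, the policy $\pi[r]$ tends to $\pi[(1,0,\dots,0)]$, which has full support. The last bound therefore stays away from zero, and the two estimates contradict each other for small $\eta$.
\end{proof}

\end{document}
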